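\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\QED}{\hfill\emph{Q.E.D.}\bigskip}

\begin{document}

\title{How Far Can Robust Minimum Distance Tests Be Improved?\\
Sharp Local Power Bounds for Equilibrium Models\\ with Many Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust minimum distance test of \cite{AE} spends all $d$ over-identifying
restrictions on a single structural parameter. This paper determines how much
of the resulting loss of power can be recovered when $s$ nuisance parameters are
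unidentified under the null. We consider fixed-point models with a regular
reduced form, a common null tangent space over the identified set, and Jacobians
that are affine in the unidentified parameters. Level-$\tau$ tests are compared
by their least local power at a given non-centrality. As $d\to\infty$, the
largest gain over the chi-squared test that is available in every such model is
$\Phi(z_{1-\tau}-s\log d/\sqrt{2d})+o(1)$, uniformly in $s$. The lower bound
covers all tests. It comes from an explicit entry game with linear payoffs,
strong interactions and a unique equilibrium. If $s\gg\sqrt d/\log d$ and $d$ is
odd, the minimum distance test is also asymptotically maximin in most games whose
skew-symmetric interaction matrices are drawn from a Gaussian law. Without
equilibrium feedback, the same conclusion would require $s$ to be of order $d$.

\begin{description}
\item[Keywords:] Minimum distance; Unidentified nuisance parameters; Power
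bounds; Entry games.
\item[\emph{JEL classification:}] C12, C57
\end{description}
\end{abstract}

\section{Introduction}

Many structural models tie a reduced-form parameter $\theta\in\R^m$ to
structural parameters through an equilibrium condition
\begin{equation}\label{model}
\theta=g(\theta,\alpha,\beta).
\end{equation}
\cite{AE}, henceforth AE, test $H_0:\beta=\beta_0$ in this model without
requiring the nuisance parameter $\alpha\in\cA\subset\R^q$ to be identified.
Their statistic is
\begin{equation}\label{F}
\widehat F(\beta_0)=\inf_{\alpha\in\cA}
n\big(\widehat\theta-g(\widehat\theta,\alpha,\beta_0)\big)'\widehat W
\big(\widehat\theta-g(\widehat\theta,\alpha,\beta_0)\big).
\end{equation}
When $\widehat\theta$ has a non-singular asymptotic variance, they compare it
with a quantile of $\chi^2_d$, where $d=m-r_\alpha$ and $r_\alpha$ is the rank of
$\nabla_\alpha g$. The test therefore uses $d$ degrees of freedom even when
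$\beta$ is a scalar, as it will be here. If $\alpha$ were identified, a score
test would use only one. We ask how much of the difference is a necessary price
of under-identification.

The setting is as follows. A local change in $\beta$ moves the reduced form
along the vector $(I_m-\nabla_\theta g)^{-1}\nabla_\beta g$. This vector depends
on $\alpha$, so the researcher knows only a set of possible directions, one for
each point of the identified set. We suppose that the Jacobians are affine in $s$
unidentified parameters, as they are in games with linear payoffs. We also
maintain two regularity conditions: the reduced form is locally asymptotically
normal, and all points of the identified set give the same null tangent space.
Let $\pi_d(\lambda)$ be the power of the level-$\tau$ chi-squared test at
non-centrality $\lambda$. Let $\pi^*(\lambda)$ be the largest power that any
level-$\tau$ test can guarantee against all local alternatives with that
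non-centrality. The room for improvement in a model is
\[
\Delta=\sup_{\lambda>0}\{\pi^*(\lambda)-\pi_d(\lambda)\}.
\]
Our main result is that, as $d\to\infty$ and uniformly in $s\geq1$,
\begin{equation}\label{main}
\inf_{\text{models}}\Delta=\Phi\Big(z_{1-\tau}-\frac{s\log d}{\sqrt{2d}}\Big)+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function and
$z_{1-\tau}=\Phi^{-1}(1-\tau)$. If $s\ll\sqrt d/\log d$, then in every model
there is a non-centrality at which the chi-squared test has trivial power and
another test has power close to one. If $s\gg\sqrt d/\log d$, there are models
in which the AE test is asymptotically maximin at every non-centrality.

Counting parameters gives the wrong answer here. If $g$ does not depend on
$\theta$, the possible directions lie in a subspace of dimension $s+1$, so $s+1$
degrees of freedom suffice. It is the inverse of $I_m-\nabla_\theta g$, and hence
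the fixed-point form of \eqref{model}, that lets fewer than $\sqrt d$ linear
parameters make all $d$ degrees of freedom necessary.

Formula \eqref{main} follows from a sharp threshold at $\lambda=2s\log(d/s)$,
which holds when $s\to\infty$ and $s\leq\sqrt d$. Below the threshold, no test
improves asymptotically on the AE test in an entry game that we construct. The
game has a unique equilibrium, and $\widehat F(\beta_0)$ has exactly the limit
stated by AE. Above the threshold, the supremum test of \cite{Davies} has power
tending to one in every model. We also show that the order $\sqrt d/\log d$ is
not peculiar to our construction. It is the correct order for games with Gaussian
skew-symmetric interaction matrices and an odd number of players. All limits are
taken first in $n$ and then in $d$, and the interaction coefficients are
unrestricted in size.

Section \ref{LR} reviews earlier work, and Section \ref{Examp} presents the
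games. Section \ref{MD} states the assumptions and the power bounds, and Section
\ref{concl} concludes. All proofs are in the Appendix.

\section{Literature Review}\label{LR}

The closest work is AE, which builds on \cite{Shapiro} and is motivated by the
estimators for games of \cite{PSD}. AE study the local power of their own test.
They do not compare it with what other tests can achieve. \cite{Kleibergen}
reduces the degrees of freedom to the dimension of $\beta$ when the nuisance
Jacobian has full rank. \cite{Lee} gives local power bounds for non-regular
semiparametric models, including those with singular efficient information.

Our problem has nuisance parameters that matter only under the alternative.
\cite{Davies} proposed the supremum test for such problems, \cite{AP} derived
tests with maximal weighted average power, and \cite{Hansen} showed how to
simulate critical values. These papers take the family of score directions as
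given. We ask which families an equilibrium model can generate, and what they
cost. The chi-squared test is maximin when every direction is possible
\citep{Wald}. In our games the directions form a set of dimension at most $s$,
which is much smaller than $d$.

The limit problem is one of detecting a Gaussian mean in a known set; see
\cite{ABDL} and, for recent results on general sets, \cite{APV}. The natural
benchmark is the set of vectors with $s$ non-zero entries. There the critical
non-centrality is of order $s\log(1+d/s^2)$ for $s\leq\sqrt d$, so the
chi-squared test is rate-optimal only once $s$ is of order $\sqrt d$
\citep{Ingster,Baraud,ACP,CCT}. At $s=\sqrt d/\log d$, the sparse bound is
$o(\sqrt d)$, and a lower bound that merely embeds $s$-sparse vectors in
\eqref{model} cannot give \eqref{main}. We are not aware of an earlier bound
like \eqref{main}, or of an earlier proof that an over-identified minimum
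distance test is asymptotically maximin for a scalar parameter in a game.

Several of our tools are borrowed. Truncating a likelihood ratio before taking
its second moment is a standard device \citep{Ingster,BI}. The directions in our
game form an error-correcting code. Recording a symbol by the position of a
non-zero entry comes from sparse superposition codes \citep{JB}, and transmitting
pairwise combinations of symbols comes from \cite{Sourlas}. Our contribution at
this step is to produce such a code as the comparative statics of a game, with no
first-order loss of entropy or dimension. The matching bound combines the rank
argument of \cite{Alon} with a Hilbert function estimate of the type in
\cite{Chardin}, which we prove directly. The general covering bounds of
\cite{ZK} contain an additional term of order $s\log d$. They give the order of
our threshold for $s\leq\sqrt d$, but not its constant.

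\section{Examples}\label{Examp}

\subsection{Static Games with Linear Payoffs}

Let $\theta$ collect the probabilities of being active, across players and
states. With independent standard normal private shocks and payoffs that are
linear in the parameters, the best response mapping is
\[
g(\theta,\alpha,\beta)=\Phi\big(\Pi(\theta)\alpha+x(\theta)\beta\big),
\]
where $\Phi$ acts on each coordinate. For $\cA=\R^q$, the identified set under
the null is an affine space of dimension $q-r_\alpha$. The argument of $\Phi$ is
constant on that set. Hence $\nabla_\alpha g$ and $\nabla_\beta g$ are constant
there, and $\nabla_\theta g$ is affine in $\alpha$.

\subsection{Skew Entry Games}\label{skew}

There are $d$ players, with actions $a_i\in\{0,1\}$. An inactive player receives
zero, and an active player $i$ receives
\[
\beta x_i+\sum_{j\neq i}K_{ij}(\alpha)\big(a_j-\tfrac12\big)+\epsilon_i,
\qquad K(\alpha)=\sum_{l=1}^s\alpha_lK_l,\qquad \alpha\in\cA=\R^s .
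\]
The shocks $\epsilon_i$ are private, independent and standard normal. The vector
$x\neq0$ and the skew-symmetric matrices $K_l$ are known. Thus the entry of $j$
helps $i$ exactly as much as the entry of $i$ harms $j$. We call this a
\emph{skew entry game}. With $\iota$ a vector of ones, an equilibrium solves
\[
\theta=\Phi\big(\beta x+K(\alpha)(\theta-\iota/2)\big).
\]
One exists by Brouwer's theorem. It is unique by the monotonicity argument of
\cite{Rosen}: two equilibria satisfy
$(\theta-\tilde\theta)'(\Phi^{-1}(\theta)-\Phi^{-1}(\tilde\theta))=0$, and so
they coincide.

The researcher observes $n$ independent plays, computes the frequencies
$\widehat\theta$, and tests $H_0:\beta=0$. Under the null $\theta_0=\iota/2$ for
every $\alpha$, so $\alpha$ is unidentified. Choice probabilities of one half
also cause the rank failure in the entry game simulated by AE.

\subsection{A Skew Entry Game with Many Markets}\label{code}

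Fix positive integers $b,k,h,M$, and put $N=kM$. There are $b$ groups of markets.
Group $l$ has one market for each triple $(i,j,z)$ with $1\leq i,j\leq k$ and
$1\leq z\leq N+M$. Every market has $2h$ players, and different markets do not
interact.

Let $e_1,\dots,e_{2h}$ be the standard basis of $\R^{2h}$, and let $J$ be a fixed
$2h\times2h$ matrix that is skew-symmetric and orthogonal. In market $(i,j,z)$ of
group $l$, the block of $x$ is $e_1$ and the block of $K(\alpha)$ is
\begin{equation}\label{block}
(\xi_{li}+\eta_{lj}-z\kappa)J+w_le_1'-e_1w_l' .
\end{equation}
The parameter $\alpha$ consists of $\kappa\in\R$ and, for each group, of
$\xi_l,\eta_l\in\R^k$ and a vector $w_l$ orthogonal to $e_1$. The game has
$1+b(2k+2h-1)$ interaction parameters and $2hbk^2(N+M)$ players.

Strong interactions damp the response of a market to $\beta$. The response
therefore concentrates in the markets where the coefficient of $J$ vanishes. In
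each group, $2k$ parameters select $k^2$ such markets. The selected markets are
numerous enough that none stands out, and the possible selections are too
numerous to be searched profitably.

\section{Power Bounds for Minimum Distance Inference}\label{MD}

Fix a level $\tau\in(0,1)$ and a reduced form $\theta_0$ for which
$\cA_0=\{\alpha\in\cA:\theta_0=g(\theta_0,\alpha,\beta_0)\}$ is non-empty. The
data have law $P_{n,\theta}$. Write $\nabla_\alpha g(\alpha)$,
$\nabla_\beta g(\alpha)$ and $E(\alpha)=I_m-\nabla_\theta g(\alpha)$ for the
matrices evaluated at $(\theta_0,\alpha,\beta_0)$.

\begin{assumption}\label{lan}
Under $P_{n,\theta_0}$, $Z_n=\sqrt n(\widehat\theta-\theta_0)\to_dN(0,\Sigma)$
with $\Sigma$ non-singular, and for every sequence $t_n\to t$ in $\R^m$,
\[
\log\frac{dP_{n,\theta_0+t_n/\sqrt n}}{dP_{n,\theta_0}}
=t'\Sigma^{-1}Z_n-\tfrac12t'\Sigma^{-1}t+o_P(1).
\]
\end{assumption}

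\begin{assumption}\label{reg}
For every $\alpha\in\cA_0$, the point $(\theta_0,\alpha,\beta_0)$ is interior to
the parameter space, $g$ is continuously differentiable near it, and $E(\alpha)$
is non-singular. The column space $\mathcal C$ of $\nabla_\alpha g(\alpha)$ and
the space $\mathcal T=E(\alpha)^{-1}\mathcal C$ do not depend on
$\alpha\in\cA_0$.
\end{assumption}

Assumption \ref{lan} holds for the frequencies of independent binary actions.
The space $\mathcal T$ contains the first-order changes in the reduced form that
the null allows. Put $d=m-\dim\mathcal T=m-r_\alpha$, and choose a $d\times m$
matrix $C$ with kernel $\mathcal T$ and $C\Sigma C'=I_d$. Define
\[
X_n=CZ_n,\qquad v(\alpha)=CE(\alpha)^{-1}\nabla_\beta g(\alpha).
\]

\begin{assumption}\label{aff}
The set $\cA_0$ lies in an affine space of dimension at most $s$. On $\cA_0$,
the functions $E(\alpha)$ and $\nabla_\beta g(\alpha)$ are affine, and
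$v(\alpha)$ is not identically zero.
\end{assumption}

A model satisfying Assumptions \ref{lan}--\ref{aff} is said to be of \emph{type}
$(d,s)$.

A local alternative is a sequence
$(\alpha+\gamma/\sqrt n,\beta_0+\delta/\sqrt n)$ with $\alpha\in\cA_0$. Its
reduced form $\theta_n$ is the solution of \eqref{model} near $\theta_0$. By the
implicit function theorem and Le Cam's third lemma,
\begin{equation}\label{shift}
\sqrt n(\theta_n-\theta_0)\to
E(\alpha)^{-1}\{\nabla_\alpha g(\alpha)\gamma+\nabla_\beta g(\alpha)\delta\},
\qquad X_n\to_dN(\delta v(\alpha),I_d).
\end{equation}
Its non-centrality is $\lambda=\delta^2|v(\alpha)|^2$.

If \eqref{F} is linearized at any one point $\alpha\in\cA_0$, with the optimal
weight $(E(\alpha)\Sigma E(\alpha)')^{-1}$, it equals $|X_n|^2$. Our benchmark is
therefore the chi-squared test that rejects when $|X_n|^2>\chi^2_{d,1-\tau}$. Its
local power is $\pi_d(\lambda)=\Prob(\chi^2_d(\lambda)>\chi^2_{d,1-\tau})$.

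Let $\cU$ be the closure of
$\{\pm v(\alpha)/|v(\alpha)|:\alpha\in\cA_0,\ v(\alpha)\neq0\}$. Write $\E_\mu$
for expectation when $X\sim N(\mu,I_d)$, and define
\[
\pi^*(\lambda)=\sup_{\phi:\ \E_0\phi\leq\tau}\ \inf_{u\in\cU}\E_{\sqrt\lambda u}\phi,
\qquad \Delta=\sup_{\lambda>0}\{\pi^*(\lambda)-\pi_d(\lambda)\},
\]
where $\phi$ ranges over measurable functions from $\R^d$ to $[0,1]$. The first
two results connect these quantities with the original testing problem.

\begin{theorem}\label{limit}
In a model of type $(d,s)$,
\[
\pi^*(\lambda)=\sup_{(\phi_n)}\ \inf\ \liminf_{n\to\infty}\int\phi_n\,dP_{n,\theta_n}.
\]
The supremum is over all sequences of tests with
$\limsup_n\int\phi_n\,dP_{n,\theta_0}\leq\tau$, and the infimum is over the local
alternatives with non-centrality $\lambda$.
\end{theorem}

\begin{theorem}\label{AEtest}
A skew entry game with $d$ players and at most $s$ interaction parameters is of
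type $(d,s)$. We may take $C=2I_d$, and then $\cU$ is the closure of the set of
unit vectors proportional to
\begin{equation}\label{resolvent}
(I_d-K(\alpha))^{-1}x,\qquad\alpha\in\cA .
\end{equation}
Suppose that $\widehat W\to_p4I_d$, the optimal weight at the minimum norm point
of $\cA_0$. Then $\widehat F(0)=|X_n|^2+o_P(1)$ under the null and under every
local alternative.
\end{theorem}

\begin{remark}
AE take $\cA$ compact and $\cA_0$ in its interior, which is not possible when
$\cA_0$ is cut out by linear equations of deficient rank. This is why Theorem
\ref{AEtest} verifies their limit directly. Their rank estimator also works in
these games. Uniformly in $\alpha$,
$\nabla_\alpha g(\widehat\theta,\alpha,0)=O_P(n^{-1/2})$, so its squared singular
values fall below their threshold $n^{-0.99}$ with probability tending to one.
\end{remark}

The next theorem is the lower bound.

\begin{theorem}\label{lower}
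Let $d\to\infty$ and $s\to\infty$, with $s\leq\sqrt d$. There are skew entry
games of type $(d,s)$ such that, for every $\varepsilon\in(0,1)$,
\[
\sup_{0<\lambda\leq(2-\varepsilon)s\log(d/s)}\{\pi^*(\lambda)-\pi_d(\lambda)\}\to0 .
\]
\end{theorem}

The games are those of Section \ref{code}. The constant $2$ cannot be raised,
whatever model of the same type is used.

\begin{theorem}\label{upper}
There is an absolute constant $c_0$ such that, for $1\leq s<d$, every model of
type $(d,s)$ and every $\lambda>0$,
\[
\pi^*(\lambda)\geq
\Phi\Big(\sqrt\lambda-\sqrt{2s\log(d/s)}-c_0\sqrt s-\sqrt{2\log(1/\tau)}\Big).
\]
The level-$\tau$ test that rejects for large $\sup_{u\in\cU}u'X$ has at least
this power.
\end{theorem}

\begin{remark}
In a skew entry game the null specifies $\theta_0$, so $X_n$ and $\cU$ are known.
In general they depend on $\theta_0$, and Theorem \ref{upper} concerns the local
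experiment at that point. One obtains a pointwise valid test with the stated
power at $\theta_0$ by using the supremum test when
$|\widehat\theta-\theta_0|\leq n^{-1/4}$, and any pointwise valid test otherwise.
We make no claim about uniformity in $\theta_0$. The lower bound only requires
size control at $\theta_0$, so it applies to uniformly valid tests as well.
\end{remark}

Let $\Gamma(d,s)$ be the infimum of $\Delta$ over all models of type $(d,s)$.

\begin{theorem}\label{exact}
As $d\to\infty$,
\[
\sup_{s\geq1}\Big|\Gamma(d,s)-\Phi\Big(z_{1-\tau}-\frac{s\log d}{\sqrt{2d}}\Big)\Big|\to0 .
\]
The same holds if the infimum is restricted to skew entry games.
\end{theorem}

The last result concerns games that are drawn at random. The researcher knows the
realized matrices and may tailor the test to them.

\begin{theorem}\label{random}
Let $d\to\infty$ through odd integers. For each $d$, fix $x\neq0$, and let the
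entries above the diagonals of $K_1,\dots,K_s$ be independent standard normal
variables. Let $\E_K$ denote expectation over these entries.
\begin{enumerate}
\item[(i)] If $s\to\infty$, $s\leq\sqrt d$ and
$0<\lambda\leq(\frac12-\varepsilon)s\log(d/s)$ for a fixed $\varepsilon>0$, then
$\E_K\pi^*(\lambda)-\pi_d(\lambda)\to0$.
\item[(ii)] If $s\log d/\sqrt d\to\infty$, then $\E_K\Delta\to0$. If
$s\log d/\sqrt d\to0$, then $\Delta\to1-\tau$ for every realization.
\end{enumerate}
\end{theorem}

\begin{remark}\label{nofeedback}
Feedback is necessary for these lower bounds. If $E(\alpha)$ is constant on
$\cA_0$, then $v(\alpha)$ is affine and $\cU$ lies in a subspace of dimension at
most $s+1$. A chi-squared test on that subspace gives
$\pi^*(\lambda)\geq\pi_{s+1}(\lambda)$. Choosing
$\sqrt s\ll\lambda\ll\sqrt d$ shows that $\Delta\to1-\tau$ whenever $s=o(d)$.
\end{remark}

\begin{remark}\label{strong}
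The feedback must also be strong. Suppose that $\alpha$ in \eqref{resolvent} is
restricted by $\|I_d-K(\alpha)\|\leq B$. For $v=(I_d-K(\alpha))^{-1}x$ and
$y=(I_d+K(\alpha))x$, we have $y'v=|x|^2$, $|y|\leq B|x|$ and $|v|\leq|x|$. Every
direction then has a component of length at least $1/B$ in the span of
$x,K_1x,\dots,K_sx$, and so $\pi^*(\lambda)\geq\pi_{s+1}(\lambda/B^2)$. Thus
$\Delta\to0$ requires $B$ to be at least of order $(d/s)^{1/4}$.
\end{remark}

\section{Conclusion}\label{concl}

For fixed-point models satisfying Assumptions \ref{lan}--\ref{aff}, we have found
the asymptotic size of the improvement over the chi-squared minimum distance test
that can be guaranteed from $d$ and $s$ alone. It falls from $1-\tau$ to zero as
$s$ passes through the order $\sqrt d/\log d$. Beyond that order, no method for
under-identified models can promise more maximin local power than the test of AE,
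even in games with linear payoffs and a unique equilibrium. The lower bounds are
asymptotic in $d$, and we have not assessed their accuracy at moderate $d$. We
have also not determined the exact constant for random games, or the exact
threshold when interactions are bounded.

\appendix
\section{Main Proofs}

Throughout, $L_\mu(X)=\exp(\mu'X-|\mu|^2/2)$, so that
$\E_\mu\phi=\E_0[\phi L_\mu]$ and $\E_0[L_\mu L_{\tilde\mu}]=e^{\mu'\tilde\mu}$.
If $d\to\infty$ and $\lambda/\sqrt{2d}\to\sigma<\infty$, the central limit
theorem gives $(\chi_d^2(\lambda)-d)/\sqrt{2d}\to_dN(\sigma,1)$. Since $\pi_d$ is
increasing, it follows that
\begin{equation}\label{clt}
\sup_{\lambda\geq0}\big|\pi_d(\lambda)-\Phi(\lambda/\sqrt{2d}-z_{1-\tau})\big|\to0 .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{limit}.}
The argument is standard; see \citet[Chapter 15]{vdV}. Given $(\phi_n)$, pass to
a subsequence along which $(\phi_n,X_n)\to_d(\Psi,X)$ under $P_{n,\theta_0}$. Put
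$\phi(X)=\E[\Psi\mid X]$, so that $\E_0\phi\leq\tau$.

Fix $\alpha\in\cA_0$ and $\delta$, and let $\mu=\delta v(\alpha)$. The vector
$E(\alpha)^{-1}\nabla_\beta g(\alpha)\delta-\Sigma C'\mu$ lies in the kernel of
$C$, which is $\mathcal T$. We can therefore choose $\gamma$ so that the first
limit in \eqref{shift} is $\Sigma C'\mu$. The log likelihood ratio is then
$\mu'X_n-|\mu|^2/2+o_P(1)$. By Le Cam's third lemma, the power converges along the
subsequence to $\E[\Psi L_\mu(X)]=\E_\mu\phi$. Since $\E_\mu\phi$ is continuous in
$\mu$, the right side in the theorem is at most $\pi^*(\lambda)$.

Conversely, any level-$\tau$ test $\phi$ can be approximated in $L^2(N(0,I_d))$ by
continuous level-$\tau$ tests $\tilde\phi$. On $|\mu|^2=\lambda$, their powers
differ by at most $e^{\lambda/2}\{\E_0(\phi-\tilde\phi)^2\}^{1/2}$. By
\eqref{shift}, $\tilde\phi(X_n)$ has limiting power
$\E_{\delta v(\alpha)}\tilde\phi$ for every $\gamma$. \QED

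\noindent\textbf{Proof of Theorem \ref{AEtest}.}
Actions are independent Bernoulli variables, so Assumption \ref{lan} holds with
$\Sigma=I_d/4$. For every $\alpha$,
\[
\nabla_\alpha g(\alpha)=0,\qquad\nabla_\beta g(\alpha)=\Phi'(0)x,\qquad
E(\alpha)=I_d-\Phi'(0)K(\alpha).
\]
Skew-symmetry gives $|E(\alpha)y|\geq|y|$ for all $y$. Hence Assumptions
\ref{reg} and \ref{aff} hold with $\mathcal T=\{0\}$. Rescaling $\alpha$ gives
\eqref{resolvent}.

Put $y=\widehat\theta-\iota/2$ and $\psi(z)=\Phi(z)-\iota/2$. The residual in
\eqref{F} is $y-\psi(z)$, where $z=K(\alpha)y$ is orthogonal to $y$. At
$\alpha=0$ it equals $y$. If $|\psi(z)|>2|y|$, its length exceeds $|y|$.
Otherwise, for small $y$, we have $z=O(|y|)$ and $\psi(z)=\Phi'(0)z+O(|y|^3)$,
uniformly in $\alpha$. In that case
\[
|y-\psi(z)|^2\geq|y|^2-2y'\psi(z)=|y|^2-O(|y|^4).
\]
Thus the infimum of the squared length is $|y|^2+O(|y|^4)$. The claim follows
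because $y=O_P(n^{-1/2})$ and all eigenvalues of $\widehat W$ are $4+o_P(1)$.
\QED

The proof of Theorem \ref{lower} uses two lemmas. The first bounds the overlap of
two random selections of markets.

\begin{lemma}\label{graph}
Let $N\geq M$. For $i,j\leq k$, let $a_i,\tilde a_i$ be uniform on
$\{1,\dots,N\}$ and let $c_j,\tilde c_j$ be uniform on $\{1,\dots,M\}$, all
independent. Form the bipartite graph with $k$ vertices on each side and an edge
$(i,j)$ whenever $a_i+c_j=\tilde a_i+\tilde c_j$. Let $Y$ be its number of edges,
and $R$ the number of edges in a maximal forest. Then
\[
Y\leq(R+1)^2/4,\qquad\Prob(R\geq1)\leq k^2/N,\qquad\Prob(R\geq r)\leq(k^2/M)^r .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{graph}.}
A component with $R_1+1$ vertices is bipartite, so it has at most $(R_1+1)^2/4$
edges. Also $(R_1+1)^2+(R_2+1)^2\leq(R_1+R_2+1)^2$ when $R_1,R_2\geq1$. Summing
over the components that have an edge gives the first bound.

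The differences $a_i-\tilde a_i$ and $\tilde c_j-c_j$ are independent, and their
atoms have mass at most $1/N$ and $1/M$, respectively. An edge is present when
the differences at its two ends are equal. This gives the second bound. Removing
one leaf at a time shows that a given forest with $r$ edges is present with
probability at most $M^{-r}$. There are at most $k^{2r}$ such forests. \QED

\begin{lemma}\label{trunc}
Let $u,\tilde u$ be unit vectors, $\omega=u'\tilde u$, and $0\leq\mu\leq T$. Put
\[
Q=\E_0\big[L_{\mu u}L_{\mu\tilde u}1(u'X\leq T)1(\tilde u'X\leq T)\big].
\]
Then $Q\leq e^{\mu^2\omega}$ and
$Q\leq\exp\big(T^2\min\{|\omega|,\tfrac12|\omega|^{1/2}\}\big)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{trunc}.}
Dropping the indicators gives the first bound, which implies the second when
$\omega\leq0$. For $\omega>0$ we have
$\omega/(1+\omega)\leq\min\{\omega,\sqrt\omega/2\}$, so it suffices to show that
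$\log Q\leq T^2\omega/(1+\omega)$. Put $\vartheta=T/(1+\omega)$. If
$\mu\leq\vartheta$, this follows from the first bound. Otherwise, let
$S=(u+\tilde u)'X\sim N(0,2+2\omega)$. On the event $S\leq2T$, we have
$\mu S\leq\vartheta S+2(\mu-\vartheta)T$. Therefore
\[
\log Q\leq\vartheta^2(1+\omega)+2(\mu-\vartheta)T-\mu^2
=\frac{T^2\omega}{1+\omega}-(T-\mu)^2 .
\]
\QED

\noindent\textbf{Proof of Theorem \ref{lower}.}
The proof has four parts. We first fix the game and then find a finite set of
directions in $\cU$. Next we bound the second moment of a truncated mixture over
those directions. Last, we show that the mixture is asymptotically a function of
$|X|$.

\emph{First part.} For large $d$, use the game of Section \ref{code} with
\[
k=\min\{\lfloor\sqrt s\rfloor,\lfloor\log^2d\rfloor\},\quad
h=\lfloor\sqrt k\rfloor,\quad
b=\Big\lfloor\frac{s-1}{2k+2h}\Big\rfloor,\quad
M=\Big\lfloor\frac{d}{2hbk^2(k+1)}\Big\rfloor .
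\]
It has at most $s$ parameters and at most $d$ players. Bring the number of players
to $d$ by adding players with $x_i=0$ and no interactions. Put $H=M/k^2$. We have
$k,h,b\to\infty$, $h/k\to0$ and $\log k=o(\log(d/s))$. Consequently
\begin{equation}\label{sizes}
\frac{2kb}{s}\to1,\qquad\frac{\log H}{\log(d/s)}\to1,\qquad
\frac{bk^2N(2h-1)}{d}\to1 .
\end{equation}
In particular, $H\geq d^{1/2-o(1)}$ and $b\leq\sqrt d$.

\emph{Second part.} For each group $l$, choose labels
$a_{li}\in\{1,\dots,N\}$, $c_{lj}\in\{1,\dots,M\}$ and
$f_l\in\{\pm e_2,\dots,\pm e_{2h}\}$. For $t>2$, set
\[
\kappa=t^2,\qquad\xi_{li}=t^2a_{li},\qquad\eta_{lj}=t^2c_{lj},\qquad w_l=tf_l .
\]
In a market with $z=a_{li}+c_{lj}$, the matrix \eqref{block} is
$t(f_le_1'-e_1f_l')$. Direct multiplication shows that the corresponding block of
\eqref{resolvent} is $(e_1+tf_l)/(1+t^2)$. In any other market, the coefficient of
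$J$ is at least $t^2$ in absolute value, so the block has length at most
$1/(t^2-t-1)$.

Multiply by $t$ and let $t\to\infty$, with $d$ fixed. We find that $\cU$ contains
\[
u=b^{-1/2}(u_1',\dots,u_b',0')',
\]
where the unit vector $u_l$ equals $f_l/k$ in each of the $k^2$ markets
$(i,j,a_{li}+c_{lj})$ and is zero in the other markets of group $l$.

Draw all labels independently and uniformly, and let $L$ be the average of
$L_{\sqrt\lambda u}$ over the draws. Then
\begin{equation}\label{bayes}
\pi_d(\lambda)\leq\pi^*(\lambda)\leq\sup_{\phi:\ \E_0\phi\leq\tau}\E_0[\phi L].
\end{equation}
It suffices to consider an arbitrary sequence
$\lambda\leq(2-\varepsilon)s\log(d/s)$. Passing to a subsequence, assume that
$\lambda/\sqrt{2d}\to\sigma\in[0,\infty]$. If $\sigma=\infty$, then
$\pi_d(\lambda)\to1$ and there is nothing to prove. Let $\sigma<\infty$.

\emph{Third part.} Put $\mu^2=\lambda/b$ and $T^2=(1-\varepsilon/4)\,4k\log H$.
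By \eqref{sizes},
\[
\mu^2\leq(1-\varepsilon/2+o(1))\,4k\log H .
\]
Let $X_l$ be the part of $X$ that belongs to group $l$. Let $\tilde L_l$ be the
average of $L_{\mu u_l}(X_l)1(u_l'X_l\leq T)$ over the labels of that group, and
put $\tilde L=\prod_l\tilde L_l$. The factors are independent and identically
distributed under the null, and $0\leq\tilde L\leq L$. For a constant $c>0$
depending only on $\varepsilon$ and for large $d$,
\[
\E_0\tilde L=\Phi(T-\mu)^b\geq1-be^{-(T-\mu)^2/2}\geq1-bH^{-ck}\to1 .
\]
Hence $\E_0|L-\tilde L|\to0$.

The moment $\E_0\tilde L_l^2$ is the average of the quantity $Q$ of Lemma
\ref{trunc} over two independent draws $u_l,\tilde u_l$. Their inner product is
$\omega=\zeta Y/k^2$, with $Y$ as in Lemma \ref{graph}. The variable
$\zeta=f_l'\tilde f_l$ is independent of the graph. It equals each of $1$ and $-1$
with probability $1/(4h-2)$, and is zero otherwise.

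If $R=0$, then $Q\leq1$. If $R=1$, then $Y=1$, and the average of $Q$ over
$\zeta$ is at most $1+\{\cosh(\mu^2/k^2)-1\}/(2h-1)$. If $R=r\geq2$, then
$|\omega|\leq(r+1)^2/(4k^2)$, and we use the second bound in Lemma \ref{trunc}.
With the probabilities in Lemma \ref{graph}, this gives
$\E_0\tilde L_l^2\leq1+I_1+I_2$, where
\[
I_1=\frac{k^2\{\cosh(\mu^2/k^2)-1\}}{N(2h-1)},\qquad
I_2=\sum_{r\geq2}H^{-r+(1-\varepsilon/4)\min\{(r+1)^2/k,\ r+1\}} .
\]

For $2\leq r\leq12/\varepsilon$, the exponent in $I_2$ is at most $-2+o(1)$,
because $k\to\infty$. For larger $r$ it is at most $1-\varepsilon(r+1)/4$, and
these terms sum to $O(H^{-2})$. Therefore $bI_2\leq\sqrt d\,H^{-2+o(1)}\to0$.

For $I_1$ there are two cases. If $k=\lfloor\log^2d\rfloor$, then
$\mu^2/k^2\leq4k^{-1}\log d\to0$, and \eqref{sizes} gives
\[
bI_1=(1+o(1))\frac{\lambda^2}{2bk^2N(2h-1)}\to\sigma^2 .
\]
Otherwise $b\leq s\leq\log^4d$, and $bI_1\leq bH^{-1+4/k}\to0$. In both cases,
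\begin{equation}\label{second}
\limsup\E_0\tilde L^2\leq\limsup e^{bI_1+bI_2}\leq e^{\sigma^2}.
\end{equation}

\emph{Fourth part.} Let $V=(|X|^2-d)/\sqrt{2d}$. Under the null,
$V\to_dN(0,1)$. Under the law with density $L$, we have
$|X|^2\sim\chi^2_d(\lambda)$, and so $V\to_dN(\sigma,1)$. Put
$p(y)=e^{\sigma y-\sigma^2/2}$ and $p_B=\min\{p,B\}$ for $B>0$, and let
$Z\sim N(0,1)$. Since $p_B$ is bounded and continuous,
\[
\E_0[\tilde Lp_B(V)]\to\E[p(Z)p_B(Z)],\qquad\E_0[p_B(V)^2]\to\E[p_B(Z)^2].
\]
As $\E[p(Z)^2]=e^{\sigma^2}$, inequality \eqref{second} yields
\[
\limsup\E_0\big[(\tilde L-p_B(V))^2\big]\leq\E\big[(p(Z)-p_B(Z))^2\big]=:\delta_B^2 .
\]
Thus $\E_0|L-p_B(V)|\leq\delta_B+o(1)$. The function $p_B(V)$ is non-negative and
non-decreasing in $|X|$. By the Neyman--Pearson lemma, the chi-squared test
$\phi_\chi$ maximizes $\E_0[\phi\,p_B(V)]$ among level-$\tau$ tests. Uniformly over
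those tests,
\[
\E_0[\phi L]\leq\E_0[\phi_\chi L]+2\delta_B+o(1)=\pi_d(\lambda)+2\delta_B+o(1).
\]
Since $\delta_B\to0$ as $B\to\infty$, the theorem follows from \eqref{bayes}. \QED

The proof of Theorem \ref{upper} rests on a dimension count.

\begin{lemma}\label{hilbert}
Let $1\leq s<d$. Let the $d\times d$ matrix $A(\alpha)$ and the vector
$x(\alpha)\in\R^d$ be affine in $\alpha\in\R^s$. Suppose that each of
$u_1,\dots,u_N$ is proportional to $A(\alpha)^{-1}x(\alpha)$ for some $\alpha$ at
which $A(\alpha)$ is invertible. Then, for every integer $t\geq1$, the matrix with
entries $(u_i'u_j)^t$ has rank at most $\binom ds\binom{t+s}s$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{hilbert}.}
Write $[A(\alpha),-x(\alpha)]=B_0+\sum_j\alpha_jB_j$ and $B=(B_0,\dots,B_s)$.
Let $y(\alpha)\in\R^{d+1}$ stack $\operatorname{adj}(A(\alpha))x(\alpha)$ and
$\det A(\alpha)$. For $y=(y_0,\dots,y_d)'$, consider the $d\times(s+1)$ matrix of
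linear forms
\[
M_B(y)=[B_0y,\dots,B_sy].
\]
We have $M_B(y(\alpha))(1,\alpha')'=0$. Hence all maximal minors of $M_B$ vanish
at $y(\alpha)$.

Let $\mathcal P_t$ be the space of homogeneous polynomials of degree $t$ in $y$.
Let $\rho(B)$ be the rank of the linear map that sends $P\in\mathcal P_t$ to the
polynomial $P(y(\alpha))$. Up to scaling of columns, each row of the matrix in
the lemma lists the values of one such polynomial at $N$ fixed points. The rank to
be bounded is therefore at most $\rho(B)$.

Let $\nu(B)$ be the dimension of the degree-$t$ part of the ideal generated by
the maximal minors. For every $B$, we have
$\rho(B)+\nu(B)\leq\dim\mathcal P_t$. Both $\rho$ and $\nu$ are ranks of matrices
whose entries are polynomials in $B$. Each attains its maximum on an open dense
set, so some $B$ maximizes both. It follows that
\begin{equation}\label{generic}
\rho(B)\leq\dim\mathcal P_t-\nu(B^*)\qquad\text{for all }B\text{ and }B^*.
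\end{equation}

Index rows by $0\leq i\leq d-1$ and columns by $0\leq j\leq s$. Choose $B^*$ so
that entry $(i,j)$ of $M_{B^*}(y)$ is $y_{i-j}$ if $0\leq i-j\leq d-s-1$, and zero
otherwise. It is classical that the maximal minors of this band matrix span all
forms of degree $s+1$ in $y_0,\dots,y_{d-s-1}$. To check this, give $y_i$ the
weight $i^2$. By the rearrangement inequality, the minor on rows
$i_0<\dots<i_s$ has a unique term of least weight, namely $\prod_jy_{i_j-j}$.
These terms run once through all monomials of degree $s+1$ in those $d-s$
variables. The minors are thus related to the monomials by a triangular matrix
with unit diagonal.

Consequently, the right side of \eqref{generic} is the number of monomials of
degree $t$ whose degree in $y_0,\dots,y_{d-s-1}$ is at most $s$. There are at most
$\binom ds$ choices for the factor in these variables. Given that factor, there
are at most $\binom{t+s}s$ choices for the factor in the remaining $s+1$
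variables. \QED

\noindent\textbf{Proof of Theorem \ref{upper}.}
In this proof $c$ denotes absolute constants. Let $D$ be a $d\times m$ matrix
with kernel $\mathcal C$. For $\alpha\in\cA_0$, the matrices $DE(\alpha)$ and $C$
both have rank $d$ and kernel $\mathcal T$. Hence $DE(\alpha)=A(\alpha)C$, where
$A(\alpha)=DE(\alpha)\Sigma C'$ is invertible. It follows that
$v(\alpha)=A(\alpha)^{-1}D\nabla_\beta g(\alpha)$, and Lemma \ref{hilbert} applies
by Assumption \ref{aff}.

Let $0<\epsilon\leq1$. Take unit vectors $u_1,\dots,u_N$, $N\geq2$, proportional
to values of $v$, with $|u_i\pm u_j|\geq\epsilon$ for $i\neq j$ and both signs.
Then $|u_i'u_j|\leq1-\epsilon^2/2$. Put $t=\lceil\epsilon^{-2}\log N\rceil$ and
$G_{ij}=(u_i'u_j)^t$. We have $G_{ii}=1$ and $G_{ij}^2\leq1/N$ for $i\neq j$. The
Cauchy--Schwarz inequality for the eigenvalues of $G$ gives
\[
\frac N2\leq\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}
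\leq\operatorname{rank}G\leq\binom ds\binom{t+s}s .
\]
Put $\ell=\log(ed/s)\geq1$ and $y=s^{-1}\log N$. Using $\binom as\leq(ea/s)^s$ and
$t+s\leq s(2+y)/\epsilon^2$, we obtain
\[
y\leq\ell+2+2\log(1/\epsilon)+\log(2+y).
\]
Since $\log(2+y)\leq1+y/2$, this implies $y\leq2\ell+6+4\log(1/\epsilon)$.
Substituting this into the last term gives $y\leq\ell+c\log(e\ell/\epsilon)$. A
maximal family of this kind, together with its negatives, is an $\epsilon$-net of
$\cU$.

Let $\epsilon_j=2^{-j}\ell^{-1/2}$. We have shown that $\cU$ contains
$\epsilon_j$-nets $\mathcal N_j$ with
$\log|\mathcal N_j|\leq s\ell+cs\{\log(e\ell)+j\}$. Link each point of
$\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. The expected maximum of
$N$ centered normal variables with variances at most $\epsilon^2$ is at most
$\epsilon\sqrt{2\log N}$. Summing along the links,
\begin{align*}
\E_0\sup_{u\in\cU}u'X
&\leq\sqrt{2\log|\mathcal N_0|}+\sum_{j\geq0}\epsilon_j\sqrt{2\log|\mathcal N_{j+1}|}\\
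&\leq\sqrt{2s\ell}+c\sqrt s\,\frac{\log(e\ell)}{\sqrt\ell}
+c\sqrt s\sum_{j\geq0}2^{-j}\sqrt{1+j}\\
&\leq\sqrt{2s\log(d/s)}+c_0\sqrt s .
\end{align*}

The supremum is a $1$-Lipschitz function of $X$. Under the null it therefore
exceeds its mean by more than $y>0$ with probability at most $e^{-y^2/2}$
\citep[Theorem 5.6]{BLM}. Its $(1-\tau)$-quantile $c_\tau$ is thus at most its
mean plus $\sqrt{2\log(1/\tau)}$. At the mean $\sqrt\lambda u$, with $u\in\cU$,
the test rejects whenever $u'X>c_\tau$. This event has probability
$\Phi(\sqrt\lambda-c_\tau)$. \QED

\noindent\textbf{Proof of Theorem \ref{exact}.}
It suffices to consider sequences with $s\log d/\sqrt{2d}\to c\in[0,\infty]$.
First let $0<c<\infty$. Then $s\to\infty$, $s\leq\sqrt d$ eventually, and
$2s\log(d/s)=(c+o(1))\sqrt{2d}$. Fix $\varepsilon\in(0,1)$.

At $\lambda=(1+\varepsilon)c\sqrt{2d}$, Theorem \ref{upper} gives
$\pi^*(\lambda)\to1$ uniformly over models. By \eqref{clt},
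\[
\liminf\Gamma(d,s)\geq\Phi\big(z_{1-\tau}-(1+\varepsilon)c\big).
\]
In the games of Theorem \ref{lower}, the gain is $o(1)$ uniformly over
$\lambda\leq(1-\varepsilon)c\sqrt{2d}$. For larger $\lambda$ it is at most
$1-\pi_d(\lambda)$. Hence
\[
\limsup\Gamma(d,s)\leq\Phi\big(z_{1-\tau}-(1-\varepsilon)c\big).
\]
Now let $\varepsilon\to0$. The cases $c=0$ and $c=\infty$ follow by comparison,
because $\Gamma(d,s)$ is non-increasing in $s$ and lies in $[0,1-\tau]$. Every
step remains valid when only skew entry games are allowed. \QED

\noindent\textbf{Proof of Theorem \ref{random}.}
We build a random measure on the unit sphere whose mean is uniform and which
concentrates near $\cU$. We then show that its mixture likelihood ratio is close
to the mean of that ratio. By \eqref{clt} and a subsequence argument, in part (i)
we may assume that $\lambda=O(\sqrt d)$.

\emph{First part.} Let $d\alpha$ and $du$ denote the uniform probability measures
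on the unit spheres of $\R^s$ and $\R^d$. For a fixed unit vector $\alpha$, the
matrix $K(\alpha)$ has the same law as $K_1$. Since $d$ is odd, its kernel is
almost surely a line. By orthogonal invariance, this line is almost surely not
orthogonal to $x$. As $t\to\infty$, the vector $(I_d-tK(\alpha))^{-1}x$ converges
to the projection of $x$ on the kernel. Hence the unit vectors in the kernel of
$K(\alpha)$ belong to $\cU$ almost surely.

For a fixed unit vector $u$, the vector $K(\alpha)u$ is standard normal on
$u^\perp$. For $\eta>0$, the weight
\[
m(\alpha,u)=(1+1/\eta)^{(d-1)/2}\exp\{-|K(\alpha)u|^2/(2\eta)\}
\]
therefore has mean one. Define
\[
\nu(du)=\Big(\int m(\alpha,u)\,d\alpha\Big)du,\qquad
L=\int L_{\sqrt\lambda u}\,\nu(du),\qquad
\bar L=\int L_{\sqrt\lambda u}\,du .
\]
Under the law tilted by $m(\alpha,u)$, the matrix $K(\alpha)$ is distributed as
$K^0+\sqrt{\eta/(1+\eta)}\,(\zeta u'-u\zeta')$. Here $K^0$ is a standard
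skew-symmetric Gaussian matrix on $u^\perp$, extended by zero, and $\zeta$ is an
independent standard normal vector on $u^\perp$. Since $d-1$ is even, the kernel
of $K^0$ is almost surely spanned by $u$. As $\eta\to0$, the unit kernel vectors of
the perturbed matrix thus converge to $\pm u$. The law of their distance from
$\pm u$ does not depend on $(\alpha,u)$. By bounded convergence, for fixed $d$ and
$s$,
\begin{equation}\label{near}
\lim_{\eta\to0}\E_K\int\operatorname{dist}(u,\cU)\,\nu(du)=0 .
\end{equation}

The function $\bar L$ is increasing in $|X|$, so
$\E_0[\phi\bar L]\leq\pi_d(\lambda)$ for every level-$\tau$ test. The total mass
of $\nu$ is $\E_0L$, which differs from one by at most $\E_0|L-\bar L|$. Finally,
$\E_\mu\phi$ is $1$-Lipschitz in $\mu$. Integrating the power of $\phi$ against
$\nu$ and using these three facts, we get
\begin{equation}\label{randombound}
\pi^*(\lambda)\leq\pi_d(\lambda)+2\E_0|L-\bar L|
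+\sqrt\lambda\int\operatorname{dist}(u,\cU)\,\nu(du).
\end{equation}

\emph{Second part.} Put $\rho=\alpha'\tilde\alpha$ and $\omega=u'\tilde u$. The
cross-covariance of $K(\alpha)u$ and $K(\tilde\alpha)\tilde u$ is
$\rho(\omega I_d-\tilde uu')$. In suitable orthonormal bases, the two vectors
therefore consist of $d-1$ independent pairs of standard normal variables. One
pair has correlation $\rho$, and the other $d-2$ have correlation $\rho\omega$. A
pair with correlation $r$ contributes the factor
$\{1-r^2/(1+\eta)^2\}^{-1/2}$ to
$\E_K[m(\alpha,u)m(\tilde\alpha,\tilde u)]$. This expectation is thus at most
\[
G=(1-\rho^2)^{-1/2}(1-\rho^2\omega^2)^{-(d-2)/2}.
\]
Since $\E_KL=\bar L$, it follows that
\[
\E_K\E_0(L-\bar L)^2\leq I:=\E\big[e^{\lambda\omega}(G-1)\big].
\]
In the last expectation $\rho$ and $\omega$ are independent, with densities
$c_s(1-\rho^2)^{(s-3)/2}$ and $c_d(1-\omega^2)^{(d-3)/2}$ on $(-1,1)$, where
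$c_j\leq\sqrt{j/(2\pi)}$. The quantity $I$ does not depend on $\eta$. By
\eqref{near} and \eqref{randombound},
\[
0\leq\E_K\pi^*(\lambda)-\pi_d(\lambda)\leq2\sqrt I .
\]

\emph{Third part.} We show that $I\to0$. Put $y=1-\rho^2$. Then
$1-\rho^2\omega^2\geq y$ and
$(1-\rho^2\omega^2)/(1-\omega^2)\geq1+y\omega^2\geq2^{y\omega^2}$. For $d\geq11$,
the product of $e^{\lambda\omega}G$ and the joint density is therefore at most
\begin{equation}\label{dom}
c_sc_d\,y^{(s-5)/2}\exp(\lambda\omega-dy\omega^2/4).
\end{equation}

On the region $y\geq1/2$, substitute $\rho=r/\sqrt s$ and $\omega=t/\sqrt d$. For
$s\geq10$, the transformed bound is at most $\exp(-r^2/4+c|t|-t^2/8)$, where $c$
bounds $\lambda/\sqrt d$. For fixed $(r,t)$ we have $G\to1$. By dominated
convergence, this region contributes $o(1)$ to $I$.

On the region $y<1/2$, integrate \eqref{dom} over $\omega$, either bounding
$e^{\lambda\omega}$ by $e^\lambda$ or completing the square. The contribution of
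this region is at most a constant times
\[
\sqrt s\,\sup_{0<y\leq1/2}y^{(s-6)/2}\exp\big(\min\{\lambda,\lambda^2/(dy)\}\big).
\]
The function of $y$ increases up to $y=\lambda/d$. Beyond that point its logarithm
is convex in $\log y$. Its supremum is thus the larger of
\[
(\lambda/d)^{(s-6)/2}e^\lambda\qquad\text{and}\qquad2^{-(s-6)/2}e^{2\lambda^2/d}.
\]
With $\ell=\log(d/s)\to\infty$, we have $\lambda/d\leq\ell e^{-\ell}$, so the first
term is at most $\exp\{-(\varepsilon-o(1))s\ell\}$. The second is $O(2^{-s/2})$.
Hence $I\to0$, which proves (i).

\emph{Fourth part.} Suppose that $s\log d/\sqrt d\to\infty$. Setting some
parameters to zero shrinks $\cU$ and cannot lower $\pi^*$. We may therefore
replace $s$ by $\min\{s,\lfloor\sqrt d\rfloor\}$. Then
$s\log(d/s)/\sqrt d\to\infty$, and (i) applies to every sequence
$\lambda=O(\sqrt d)$.

The function $\pi^*$ is non-decreasing. Indeed, for $0<a<1$ and an independent
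standard normal $Z$, replacing $X$ by $aX+\sqrt{1-a^2}Z$ multiplies the mean by
$a$ and preserves the variance. Fix an integer $n_0\geq2$. For $1\leq j<n_0$,
define $\lambda_j$ by $\pi_d(\lambda_j)=\tau+j(1-\tau)/n_0$. By \eqref{clt},
$\lambda_j=O(\sqrt d)$. By monotonicity,
\[
\Delta\leq1/n_0+\sum_{j=1}^{n_0-1}\{\pi^*(\lambda_j)-\pi_d(\lambda_j)\}.
\]
Thus $\limsup\E_K\Delta\leq1/n_0$ for every $n_0$. The last assertion of (ii)
follows from Theorem \ref{exact}. \QED

\end{document}
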